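# Max-indecomposability of Matérn-type latent Gaussian fields in the plane, with consequences for high-dimensional block maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Seasonal maxima on large spatial networks are often modeled with the copula of a Gaussian field or a Gaussian scale mixture. We ask whether such a model can be the distribution of a maximum. We consider random smooth transformations, increasing in one argument, of finitely many Gaussian fields on a connected planar domain. The covariances are of Matérn type, with a common smoothness and no nugget. This class contains the scale-aware model of Shi, Zhang, Risser and Shaby. We prove that its members are max-indecomposable in a strong sense. For arbitrary independent, upper semicontinuous daily fields with atomless margins, the law of the maximum, restricted to the event that more than one day contributes, is singular with respect to the model. We deduce a result for finite networks that requires independent, identically distributed days but no regularity of their distribution. For any compact family of these models with an absolutely continuous bivariate copula, the expected loss in log-likelihood tends to infinity as the sites become dense. The divergence is uniform over daily distributions, block lengths $n\ge2$ and continuous marginal models. In contrast, some max-infinitely divisible law always loses at most $1+\frac12\log n$.

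## 1 Introduction

Design standards for dams and drainage rest on annual or seasonal maxima, and regional risk assessment requires a joint model for these maxima at many locations. In this paper, we examine whether a widely used family of models is compatible with the way such data are formed.

Let $X_1,\dots,X_n$ be the daily fields in one season, on a domain $\mathcal S\subseteq\mathbb R^2$. The data are the values of

$$M(s)=\max_{1\le i\le n}X_i(s)$$

at sites $s_1,\dots,s_D$. It is usual to combine marginal distributions $F_j$ with a copula, chosen largely for the behavior of

$$\chi_{jk}(u)=\Pr\{F_k(M(s_k))>u\mid F_j(M(s_j))>u\}. \tag{1}$$

A pair of sites is asymptotically dependent (AD) if (1) has a positive limit as $u\to1$, and asymptotically independent (AI) if the limit is zero.

Max-stable processes are maxima by construction, but each pair of sites is either AD or exactly independent. Max-infinitely divisible (max-id) processes are more flexible and remain maxima of any number of independent, identically distributed (iid) fields (Balkema and Resnick, 1977; Giné et al., 1990; Huser et al., 2021). Their full likelihoods are difficult to compute.

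A more tractable approach takes the copula from a Gaussian or Student field (Sang and Gelfand, 2010; Davison et al., 2012). Random scale mixtures extend these copulas to cover both tail classes (Huser et al., 2017; Huser and Wadsworth, 2019). Building on them, Shi et al. (2024) proposed the field

$$R(s)^{\phi(s)}g\{Z(s)\}, \tag{2}$$

where $Z$ is Gaussian, $g$ is a Pareto link and $R$ is a kernel-weighted sum of stable variables. Their model is AI at long range and either AD or AI at short range. They fit it to summer precipitation maxima at 590 stations.

The construction (2) modulates a single Gaussian field, whereas a map of maxima is a composite of many events (Huser et al., 2024). Shi et al. report that the maxima in a typical summer fall on about 75 of the 92 days. This alone does not rule out the model, because a distribution can have several representations. A bivariate normal vector with nonnegative correlation is the maximum of $n$ iid vectors for every $n$ (Resnick, 1987, Section 5.2). The process of Reich and Shaby (2012), which resembles (2) with independent noise in place of $g(Z)$, is exactly max-stable. We therefore ask whether there is *any* daily process whose maxima follow a model like (2), exactly or with a bounded loss of likelihood.

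For iid days, the answer is no. Theorem 2 treats a general class of nugget-free latent Gaussian models and independent, upper semicontinuous days with atomless margins. It shows that the model and the law of $M$ can overlap only through seasons in which one day supplies the maximum everywhere. Theorem 4 shows that, for iid days and parameters in a compact set, the expected log-likelihood loss of (2) diverges on dense networks. This holds even if the daily distribution is chosen in the model's favor for each network.

The closest earlier work concerns maxima of specified Gaussian factors. Robert (2020) found a local-time bias in the power variations of certain Brown–Resnick processes on the line. Chenavier and Robert (2022; see also 2025) obtained a planar counterpart for maxima of fractional Brownian fields with Hurst index below $1/2$. The bias comes from the boundaries of the storm cells studied by Dombry and Kabluchko (2018). Our Lemmas 6 and 7 adapt this mechanism. Those results do not settle the present question, because here the factors are unknown, as in Cramér's decomposition problem for sums. They need not be Gaussian or continuous, and they might be designed to hide the boundaries between days. The main task is to exclude all such constructions at once.

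## 2 Model

### 2.1 Construction

Throughout, $\mathcal S\subseteq\mathbb R^2$ is open and connected. Write $e=(1,0)$ and

$$\Delta_\epsilon f(s)=f(s+\epsilon e)-2f(s)+f(s-\epsilon e).$$

For $0<H<1$, put $\sigma(r)=r^H$ and $\kappa=4-4^H$. For $H=1$, put $\sigma(r)=r\sqrt{\log(1/r)}$ and $\kappa=4\log 2$.

Let $Z$ be a continuous, centered, unit-variance Gaussian field with correlation function $C$. We say that $Z$ is of *type $H$* if every point has a neighborhood on which the following conditions hold. Here $r=\|s-t\|$, and $\partial$ denotes differentiation in the direction $e$.

- **(C1)** $1-C(s,t)\asymp\sigma(r)^2$, and $2\{1-C(s,s+\epsilon e)\}/\sigma(\epsilon)^2$ converges uniformly to a limit $\lambda(s)^2$ as $\epsilon\downarrow0$.
- **(C2)** Off the diagonal, $C$ is four times continuously differentiable, with $|\partial_s^2C|\lesssim\sigma(r)^2r^{-2}$ and $|\partial_s^2\partial_t^2C|\lesssim r^{2H-4}$.
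- **(C3)** $\operatorname{Var}\Delta_\epsilon Z(s)=\kappa\lambda(s)^2\epsilon^{2H}+o\{\sigma(\epsilon)^3\}$, uniformly in $s$.

Matérn fields with smoothness $\nu\le1$ are of type $\nu$, and those with $\nu>1$ have continuously differentiable paths; see Example 1.

A random continuous function $Y$ on $\mathcal S$ is a *latent Gaussian field* if

$$Y(s)=T\big[s,\;G_\Theta\{s,Z_1(s),\dots,Z_m(s)\}\big], \tag{3}$$

where $\Theta$ is a random element and the following hold.

1. Given $\Theta$, the fields $Z_k$ are independent, centered and Gaussian with unit variance. Their correlations may depend on $\Theta$. Either they are always of type $H$, for one nonrandom $H\in(0,1]$, or they always have $C^1$ paths.
2. For each value of $\Theta$, the function $G_\Theta(s,z)$ has a locally Lipschitz gradient and continuous second derivatives in $z$, and $\partial G_\Theta/\partial z_1>0$.
3. The function $T$ is nonrandom, continuous and strictly increasing in its second argument.

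The element $\Theta$ carries random scales and any other random effects, and $T$ carries the marginal model. No stationarity, moment or tail condition is imposed.

### 2.2 Joint distribution of the maxima

A *daily field* is a random upper semicontinuous function from $\mathcal S$ to $[-\infty,\infty)$, where randomness means that its suprema over discs are measurable. Let $K$ be the smallest number of days whose pointwise maximum equals $M$ on all of $\mathcal S$. A *rational disc* is an open disc with rational center and radius whose closure lies in $\mathcal S$.

We first consider two days that both follow the model. The next proposition says that any crossing between them is detectable in their maximum.

**Proposition 1.** *Let $Y_1,Y_2$ be independent copies of a latent Gaussian field. For every rational disc $B$, there is a Borel set $\mathcal G_B\subset C(B)$ such that $\Pr(Y_1|_B\in\mathcal G_B)=1$ and*

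$$\Pr\big\{(Y_1\vee Y_2)|_B\in\mathcal G_B,\ \ Y_1-Y_2\text{ takes both signs in }B\big\}=0.$$

The main theorem removes the assumption that the days follow the model.

**Theorem 2.** *Let $P$ be the law of a latent Gaussian field on $\mathcal S$, and let $x_0\in[-\infty,\infty)$. Let $X_1,\dots,X_n$ be independent daily fields, not necessarily identically distributed, such that no $X_i(s)$ has an atom in $(x_0,\infty)$. Then there is a Borel set $E\subset C(\mathcal S)$ with $P(E)=1$ and*

$$\Pr(M\in E,\ \ M>x_0\text{ on }\mathcal S,\ \ K\ge2)=0. \tag{4}$$

*In particular, if $x_0=-\infty$, the law of $M$ restricted to $\{K\ge2\}$ is singular with respect to $P$, and*

$$d_{\rm TV}\{\mathcal L(M),P\}\ge\Pr(K\ge2). \tag{5}$$

**Remark 1.** The level $x_0$ allows for atoms such as dry days. Since (4) concerns a null event, it also holds for serially dependent days whose joint law is absolutely continuous with respect to the product of their individual laws.

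**Remark 2.** Asymptotic independence drives the bound (5) to one. Suppose the days are iid with continuous margins, and let $\chi^X(u)$ be their coefficient (1) at some pair of sites. If $K=1$, then either one of the two maxima is below the daily $(1-c/n)$-quantile, or some day exceeds that quantile at both sites. Hence

$$\Pr(K=1)\le2e^{-c}+c\,\chi^X(1-c/n),\qquad 0<c<n.$$

If the daily field is AI at even one pair of sites, the distance from $\mathcal L(M)$ to the entire latent Gaussian class therefore tends to one as $n\to\infty$.

For iid days, we can determine the best possible approximation exactly under one further condition.

**Corollary 3.** *Let $P$ be the law of a latent Gaussian field such that the difference of two independent copies almost surely takes both signs. Then, for $n\ge2$,*

$$\min d_{\rm TV}\{\mathcal L(M),P\}=1-(1-1/n)^{n-1},$$

*where the minimum is over iid daily fields whose margins have no finite atoms.*

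The condition holds for stationary mixing fields on $\mathbb R^2$. Indeed, $\{Y_1\ge Y_2\text{ everywhere}\}$ is then a trivial event of probability at most $1/2$. For a 92-day season, the minimum is about $0.63$.

### 2.3 Examples

**Example 1 (the scale-aware model).** Shi et al. (2024) use a nonstationary Matérn correlation with a smooth positive range $\rho(s)$:

$$C(s,t)=\frac{2\sqrt{\rho(s)\rho(t)}}{\rho(s)+\rho(t)}\,\mathcal M_\nu\!\left(\frac{\|s-t\|}{\sqrt{\{\rho(s)+\rho(t)\}/2}}\right).$$

For $H=\nu\le1$, the series for the Bessel function gives

$$C(s,t)=C_0(s,t)-C_1(s,t)\sigma(r)^2$$

near the diagonal. Here $C_0,C_1$ are smooth and symmetric, with $C_0(s,s)=1$ and $C_1(s,s)>0$. Thus $C_0=1+O(r^2)$, and (C1) and (C2) hold with $\lambda(s)^2=2C_1(s,s)$. Also,

$$\operatorname{Var}\Delta_\epsilon Z(s)=\lambda(s)^2\{4\sigma(\epsilon)^2-\sigma(2\epsilon)^2\}+O\{\epsilon\,\sigma(\epsilon)^2+\epsilon^4\},$$

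which is (C3). For $\nu>1$, the mixed second derivatives of $C$ are Hölder continuous, so $Z$ has $C^1$ paths.

Let $\Theta$ consist of the stable variables, and put

$$G_\Theta(s,z)=\phi(s)\log R(s)+\log g(z),\qquad g(z)=\frac{\Phi(z)}{1-\Phi(z)}.$$

The surface $\phi$ is smooth. The kernels defining $R$ are normalized versions of $(1-\|s-b_k\|^2/r_0)_+^2$, which have locally Lipschitz gradients on the region they cover. The model is therefore latent Gaussian for every $\nu>0$, wherever $\phi$ lies relative to the AD/AI transition.

**Example 2 (other copula models).** With a nugget-free Matérn field $Z$, the class contains Gaussian and Student copula fields, scale mixtures $RZ(s)$ with $R>0$, and the process of Huser and Wadsworth (2019). It also contains rough scale mixtures such as $\exp\{Z_2(s)\}Z_1(s)$, when $Z_1$ and $Z_2$ have the same smoothness.

## 3 Likelihood inference on dense networks

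Models for maxima are commonly compared by predictive log-likelihood. If the data have law $Q$, the expected loss per season from using a model $P$ is the Kullback–Leibler divergence $\operatorname{KL}(Q\,\|\,P)$.

Let $s_1,s_2,\dots$ be distinct and dense in $\mathcal S$, and let $\mathcal P$ be a family of latent Gaussian laws. Call $\mathcal P$ *compact* if every sequence in it has a subsequence whose finite-dimensional distributions converge to those of a member. Let $\mathcal P_D$ consist of all distributions on $\mathbb R^D$ that have continuous margins and the copula of some member of $\mathcal P$ at $s_1,\dots,s_D$.

**Theorem 4.** *Suppose that $\mathcal P$ is compact and that each member has an absolutely continuous copula at $(s_1,s_2)$. Then*

$$\lim_{D\to\infty}\ \inf_{n\ge2}\ \inf_{F}\ \inf_{P_D\in\mathcal P_D}\operatorname{KL}(F^n\,\|\,P_D)=\infty, \tag{6}$$

*where $F$ ranges over all distributions on $[-\infty,\infty)^D$, and $F^n$ is the law of the componentwise maximum of $n$ independent draws from $F$.*

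**Remark 3.** The theorem applies to Example 1 when its dependence parameters, including $\nu$, range over a compact set of admissible values. In particular, there is one finite network on which none of these copulas is the copula of iid block maxima, for any block length. Max-id laws have the form $F^2$, so (6) also covers max-id and max-stable data.

The divergence in (6) is not an unavoidable effect of high dimension. The following benchmark comes from the likelihood-ratio argument that Vervaat (1969) used to compare binomial and Poisson laws.

**Proposition 5.** *Let $F$ be any distribution on $\mathbb R^D$, and let $F^*=\exp\{-n(1-F)\}$, a max-id law on $[-\infty,\infty)^D$. Among $n$ independent draws from $F$, let $K_D$ be the number that attain the maximum at some site. With $\pi_j=j^je^{-j}/j!$ and $\pi_0=1$,*

$$\operatorname{KL}(F^n\,\|\,F^*)\le\mathbb E\log\frac{\pi_{n-K_D}}{\pi_n}\le1+\tfrac12\log n.$$

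For a 92-day season, the bound is below $3.3$, whatever the number of sites.

## 4 Discussion

We have shown that nugget-free Matérn-type latent Gaussian fields in the plane cannot be assembled from several independent days with atomless margins. Making the scale, tail index or range vary smoothly in space does not remove this obstruction. The limit of (1) cannot reveal it either, since that limit is unchanged by taking the maximum of a fixed number of iid fields.

The results raise no objection to (2) as a model for individual events. They suggest using it at the daily level, or as the event distribution in a Poisson construction, and then taking maxima. Proposition 5 bounds the cost of the Poisson step.

Several limitations remain. Theorem 4 is proved by compactness and gives no rate, so it does not measure the loss at the 590 stations of Shi et al. Serial dependence is covered only as in Remark 1. Models with a nugget are excluded, and the Reich–Shaby process shows that site-wise noise can change the answer. Finally, the proofs of Lemmas 6 and 9 use two spatial dimensions, and we make no claim for rough processes on a line.

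# Appendix

## A Technical proofs

### A.1 Preliminaries

We use four standard facts.

**(F1) Wick products** (Janson, 1997, Chapters 3–4). For centered, jointly Gaussian variables, the following hold.

- A monomial of even degree, minus its mean, is a sum of Wick products of even degree at least two. The coefficients are products of covariances.
- The product of two Wick products is a sum over partial pairings between the two groups. Each term is the product of the paired covariances and the Wick product of the unpaired variables.
- Given a jointly Gaussian vector, the conditional expectation of a Wick product is the Wick product of the conditional expectations.
- A Wick product of degree $k$ has $L^2$ norm at most $\sqrt{k!}$ times the product of the norms of its factors.

**(F2) Continuity of the Ornstein–Uhlenbeck semigroup** (Bogachev, 1998, Section 2.9). Let $Z$ be a centered Gaussian element of a separable Banach space, and let $\mathcal A$ be Borel. As $\theta\downarrow0$, the function $z\mapsto\Pr(z\cos\theta+Z\sin\theta\in\mathcal A)$ converges to $1_{\mathcal A}$ in $L^2\{\mathcal L(Z)\}$.

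**(F3) Bulinskaya's lemma** (Azaïs and Wschebor, 2009, Chapter 1). A $C^1$ process on a compact interval with uniformly bounded marginal densities almost surely has no zero at which its derivative vanishes.

**(F4) Relative entropy.** The divergence $\operatorname{KL}$ does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. On a countable product of compact metric spaces, it is the supremum of the divergences of the finite-dimensional marginals. These facts follow from the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Section 1.4).

### A.2 Proof of Proposition 1

The map $f\mapsto T\{\cdot,f(\cdot)\}$ is a continuous injection of $C(B)$ into itself, so it maps Borel sets to Borel sets. It also commutes with maxima. We may therefore assume $T(s,x)=x$.

Condition on $\Theta_1,\Theta_2$. Write $Y_i(s)=G_i\{s,\mathbf Z_i(s)\}$, $\mathbf U=(\mathbf Z_1,\mathbf Z_2)$ and $V=Y_1-Y_2$. In this subsection, $M=Y_1\vee Y_2$.

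**Truncation.** Let $\psi$ be smooth and equal to the identity on $[-b,b]$, with $\psi'$ compactly supported and $0\le\psi'\le1$. Replace $G_i(s,z)$ by

$$G_i\{s,\psi(z_1),\dots,\psi(z_m)\}+z_1-\psi(z_1).$$

On a compact set of locations, this leaves $Y_i$ unchanged with probability tending to one as $b\to\infty$. In proving almost sure statements or convergence in probability, we may thus assume that $\nabla G_i$ is bounded and Lipschitz, that $\nabla_z^2G_i$ is uniformly continuous, and that $\partial G_i/\partial z_1$ is bounded away from zero.

**The differentiable case.** Take $\mathcal G_B=C^1(B)$. If $V$ takes both signs in $B$, it vanishes on some segment in $B$ with rational endpoints. After truncation $V(s)$ has a bounded density, so by (F3) the derivative of $V$ along the segment is almost surely nonzero at that zero. Then $M=(Y_1+Y_2+|V|)/2$ is not differentiable.

**Notation for type $H$.** Call a rational disc *small* if its diameter is below $1/10$ and, on a neighborhood of its closure, all components of $\mathbf U$ satisfy (C1)–(C3) and have correlations at least $1/2$. Every point lies in a small disc. The spatial integrals in Lemmas 6 and 7 are over a fixed small disc.

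Write $\sigma=\sigma(\epsilon)$, so that $\epsilon=o(\sigma)$. Define

$$\delta_i^\pm=\frac{\mathbf Z_i(s\pm\epsilon e)-\mathbf Z_i(s)}{\sigma},\qquad a_i(s)^2=\sum_{k=1}^m\lambda_{ik}(s)^2\left[\frac{\partial G_i}{\partial z_k}\{s,\mathbf Z_i(s)\}\right]^2,$$

and let $\delta_\epsilon(s)$ collect all the $\delta_i^\pm$. The functions $a_i$ are continuous, positive and bounded.

Let $N$ be standard normal. Let $A=(A_+,A_-)$ be centered Gaussian with unit variances and $\operatorname{Var}(A_+-A_-)=4^H$. By (C1), the pair of normalized increments of a component converges in law to $\lambda(s)A$.

By (C1) and (C2), the covariance of $\delta_\epsilon(s)$ with $\mathbf U(s)$ is $O(\sigma)$. For fixed $t\ne s$, its covariance with $\mathbf U(t)$ is $O(\epsilon/\sigma)$, and its covariance with $\delta_{\epsilon'}(t)$ is $O\{\epsilon\epsilon'/(\sigma\sigma')\}$, where $\sigma'=\sigma(\epsilon')$. Hence, as $\epsilon,\epsilon'\to0$,

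$$\text{all cross-covariances of }\ \delta_\epsilon(s),\ \ \delta_{\epsilon'}(t),\ \ (\mathbf U(s),\mathbf U(t))\ \text{ tend to zero.} \tag{7}$$

The first lemma shows that a single field contributes nothing at order $\sigma^{p+1}$, even when it is restricted to a region selected by the values of $\mathbf U$.

**Lemma 6.** *Let $p\ge2$ be even, and let $I(s)$ be a bounded measurable function of $(s,\mathbf U(s))$. With $c_p=\kappa^{p/2}\mathbb EN^p$,*

$$\int I(s)\big\{(\Delta_\epsilon Y_i(s))^p-c_p\epsilon^{pH}a_i(s)^p\big\}\,ds=o_P(\sigma^{p+1}).$$

*Proof.* Drop the index $i$. Taylor's formula gives

$$Y(s\pm\epsilon e)-Y(s)=\pm\epsilon\,\partial_sG+\sigma\nabla_zG^{\top}\delta^\pm+\tfrac12\sigma^2(\delta^\pm)^{\top}\nabla_z^2G\,\delta^\pm+o(\sigma^2),$$

with remainder uniform in $s$ in every $L^q$, $q<\infty$. Therefore

$$(\Delta_\epsilon Y)^p=(\nabla_zG^{\top}\Delta_\epsilon\mathbf Z)^p+\sigma^{p+1}W_\epsilon(s)+o_{L^1}(\sigma^{p+1}). \tag{8}$$

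Here $W_\epsilon(s)$ is a homogeneous polynomial of odd degree $p+1$ in $\delta_\epsilon(s)$, whose coefficients are bounded functions of $(s,\mathbf U(s))$. By (7) and oddness, $\mathbb E\{I(s)W_\epsilon(s)I(t)W_\epsilon(t)\}\to0$ for $s\ne t$. These expectations are bounded, so $\int IW_\epsilon\,ds\to0$ in $L^2$.

Put $\xi(s)=\epsilon^{-H}\Delta_\epsilon\mathbf Z(s)$, which has bounded variance. The first term on the right of (8) is $\epsilon^{pH}$ times a sum of monomials $\xi(s)^\alpha$ of degree $p$, again with coefficients that are bounded functions of $(s,\mathbf U(s))$. By (C3), replacing each monomial by its mean gives $c_p\epsilon^{pH}a^p+o(\sigma^{p+1})$. It remains to control the centered monomials $N_\alpha(s)=\xi(s)^\alpha-\mathbb E\xi(s)^\alpha$.

Let $\ell=\sigma^2/\epsilon^{2H}$, which equals $1$ if $H<1$ and $\log(1/\epsilon)$ if $H=1$. Suppose $r=\|s-t\|\ge4\epsilon$. By (C2), the covariances between $\xi(s)$ and $\xi(t)$ are bounded by

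$$\varrho\lesssim(\epsilon/r)^{4-2H}\le(\epsilon/r)^{2H}.$$

For each component $Z$, the covariances of $\Delta_\epsilon Z(s)$ with $Z(s)$ and with $Z(t)$ are $O(\sigma^2)$. This follows from (C1), (C2) and the fact that $\sigma(r)/r$ decreases. The smallest eigenvalue of the covariance matrix of $(Z(s),Z(t))$ is at least a constant times $r^{2H}$. Thus the conditional means of $\xi(s)$ and $\xi(t)$ given $(\mathbf U(s),\mathbf U(t))$ have $L^2$ norms bounded by

$$\gamma\lesssim\ell\,(\epsilon/r)^H.$$

Both $\varrho$ and $\gamma$ may also be taken to be $O(1)$.

Now apply (F1), separating the terms with no pairing, one pairing, and at least two pairings. This gives

$$\big\|\mathbb E\{N_\alpha(s)N_\alpha(t)\mid\mathbf U(s),\mathbf U(t)\}\big\|_2\lesssim\gamma^4+\varrho\gamma^2+\varrho^2\lesssim\min\{1,\ell^4(\epsilon/r)^{4H}\}.$$

The final bound holds trivially for $r<4\epsilon$. Its integral over $(s,t)$ is $O\{\epsilon^{4H}+\epsilon^2\log(1/\epsilon)\}$ if $H<1$, and $O(\epsilon^2\ell^2)$ if $H=1$. In both cases it is $o(\epsilon^{2H}\ell^3)$. The centered monomials therefore contribute $o_{L^2}\{\epsilon^{(p+1)H}\ell^{3/2}\}$, which is $o_{L^2}(\sigma^{p+1})$. ∎

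We next describe the contribution of crossings. For $v\in\mathbb R$ and pairs $x=(x_+,x_-)$, $y=(y_+,y_-)$, set

$$d=\sum_\pm\max(v+x_\pm,y_\pm)-2\max(v,0),\qquad d_0=\begin{cases}x_++x_-,&v>0,\\ y_++y_-,&v\le0,\end{cases}$$

and $f_p(v,x,y)=d^p-d_0^p$. Then $d\ge d_0$, with equality if $|v|>|x|+|y|$. With $A'$ an independent copy of $A$, define

$$\Lambda_p(a,b)=\int_{\mathbb R}\mathbb Ef_p(v,aA,bA')\,dv.$$

This function is symmetric, and it is continuous by dominated convergence.

**Lemma 7.** *For even $p\ge2$ and bounded continuous $w$, the two quantities*

$$\sigma^{-p-1}\int w\,\big\{(\Delta_\epsilon M)^p-1_{V>0}(\Delta_\epsilon Y_1)^p-1_{V\le0}(\Delta_\epsilon Y_2)^p\big\}\,ds$$

*and*

$$\frac1{2\eta}\int w\,\Lambda_p(a_1,a_2)\,1_{|V|<\eta}\,ds \tag{9}$$

*converge in probability to the same limit $L_p(w)$, as $\epsilon\downarrow0$ and $\eta\downarrow0$ respectively.*

*Proof.* Put $\eta=\sigma$. Let $x$ and $y$ be the pairs of increments of $Y_1$ and $Y_2$ from $s$ to $s\pm\epsilon e$, divided by $\sigma$. Both quantities have the form $\sigma^{-1}\int wJ_\epsilon\,ds$, where

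$$J_\epsilon(s)=f_p\{V(s)/\sigma,x,y\}\qquad\text{or}\qquad J_\epsilon(s)=\tfrac12\Lambda_p\{a_1(s),a_2(s)\}1_{|V(s)|<\sigma}.$$

Since $|x|+|y|\lesssim1+|\delta_\epsilon(s)|$, both choices satisfy

$$|J_\epsilon(s)|\lesssim(1+|\delta_\epsilon(s)|)^{p+2}\,(1+|V(s)|/\sigma)^{-2}. \tag{10}$$

Let $J$ and $J'$ each be either choice. We claim that

$$(\sigma\sigma')^{-1}\,\mathbb E\{J_\epsilon(s)J'_{\epsilon'}(t)\} \tag{11}$$

is $O(1/r)$ and, for $s\ne t$, has a limit as $\epsilon,\epsilon'\to0$ that does not depend on the choices. Since $1/r$ is locally integrable in the plane, all inner products of the integrals then have a common limit. The integrals consequently converge in $L^2$ to the same variable.

To prove the claim, let $Z$ be the first component of $\mathbf Z_1$, and let $\mathbf U'$ contain the other components of $\mathbf U$. Given $\mathbf U'(s)$, the map $Z(s)\mapsto V(s)$ is increasing and bi-Lipschitz. Condition on $(\mathbf U(s),\mathbf U(t))$, and change variables from $(Z(s),Z(t))$ to $(v,v')=(V(s)/\sigma,V(t)/\sigma')$. Then (11) equals

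$$\mathbb E\iint\mathbb E\{J_\epsilon(s)J'_{\epsilon'}(t)\mid\mathbf U(s),\mathbf U(t)\}\;\frac{\varphi_{s,t}\{Z(s),Z(t)\}}{\partial_{z_1}G_1\{s,\mathbf Z_1(s)\}\;\partial_{z_1}G_1\{t,\mathbf Z_1(t)\}}\,dv\,dv'.$$

Here $\varphi_{s,t}$ is the density of $(Z(s),Z(t))$, and the outer expectation is over $(\mathbf U'(s),\mathbf U'(t))$.

Let $\mathbf n$ and $\mathbf n'$ be the standardized versions of $(Z(s),Z(t))$ and $(\mathbf U'(s),\mathbf U'(t))$. The normalized Gaussian increments have bounded conditional variances and conditional means $O(|\mathbf n|+|\mathbf n'|)$. By (C1), $\varphi_{s,t}\lesssim r^{-1}e^{-|\mathbf n|^2/2}$. In view of (10), the integrand is at most a constant times

$$r^{-1}(1+|\mathbf n'|)^{2p+4}(1+|v|)^{-2}(1+|v'|)^{-2}.$$

This proves the bound and justifies dominated convergence.

Now fix $v,v'\ne0$ and $(\mathbf U'(s),\mathbf U'(t))$. The values $Z(s),Z(t)$ converge to those that make $V(s)=V(t)=0$. Moreover,

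$$x_\pm=\nabla_zG_1^{\top}\delta_1^\pm+O(\epsilon/\sigma+\sigma|\delta_1^\pm|^2),$$

and similarly for $y_\pm$. By (7), the conditional law of $(x,y)$ converges to that of $(a_1A,a_2A')$, independently at $s$ and $t$. The conditional expectation therefore converges to a product of two factors. Each factor is either $\mathbb Ef_p(v,a_1A,a_2A')$ or $\frac12\Lambda_p(a_1,a_2)1_{|v|<1}$, and both integrate over $v$ to $\Lambda_p(a_1,a_2)$. The limit of the density ratio does not depend on $(v,v')$, so the claim follows. ∎

**Lemma 8.** *For every $H\in(0,1]$ and $a,b>0$, there is an even $p$ with $\Lambda_p(a,b)\ne0$.*

*Proof.* Write $x=aA$ and $y=bA'$. Put $u_0=v$, $u_\pm=v+x_\pm-y_\pm$, $\Delta u=u_+-2u_0+u_-$ and $\Sigma=x_++x_-+y_++y_-$. Then

$$4f_2=2\Sigma\{\Delta|u|-\operatorname{sgn}(v)\Delta u\}+(\Delta|u|)^2-(\Delta u)^2.$$

The first term is odd under $(v,x,y)\mapsto-(v,x,y)$, so it contributes zero. For the remainder, use the identities

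$$(\Delta u)^2=2(u_+-u_0)^2+2(u_--u_0)^2-(u_+-u_-)^2,$$

$$\int\big\{(|v+\alpha|-|v+\beta|)^2-(\alpha-\beta)^2\big\}\,dv=-\tfrac23|\alpha-\beta|^3.$$

They give

$$\Lambda_2(a,b)=\tfrac16\,\mathbb E|N|^3\,(8^H-4)\,(a^2+b^2)^{3/2}.$$

This settles every case except $H=2/3$. For that case, assume $a\ge b$ and put $\varsigma^2=\operatorname{Var}(x_++x_-)$.

*Suppose $a^2+b^2>\varsigma^2$.* For $0<v<1$ we have $d\ge x_++y_--1$. Hence

$$\Lambda_p\ge\mathbb E(x_++y_--1)_+^p-2\,\mathbb E\big[(1+|x|+|y|)\{(x_++x_-)^p+(y_++y_-)^p\}\big].$$

As $p\to\infty$, the ratio of the $p$th roots of the two terms tends to $\sqrt{a^2+b^2}/\varsigma>1$. So $\Lambda_p>0$ for large even $p$.

*Suppose $a^2+b^2\le\varsigma^2$.* If $f_p>0$, then $d>d_0$ and $d>0$. In that case $d\le\Xi-|v|$, where $\Xi$ is the largest of $x_++x_-$, $x_++y_-$, $y_++x_-$ and $y_++y_-$. These four sums have variances at most $\varsigma^2$, so

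$$\int\mathbb E(f_p)_+\,dv\le\frac{4}{p+1}\,\mathbb E|\varsigma N|^{p+1}.$$

For the negative part, let $t=-(x_++x_-)$. This variable is independent of the event $\{|x_+-x_-|\le2,\ |y_\pm|\le1\}$, which has positive probability. On that event, if $t\ge8$ and $0<v<t/8$, then $d_0=-t$ and $-2-t/4\le d\le2$. Thus $|d|\le t/2$ and $f_p\le-t^p/2$. It follows that

$$\int\mathbb E(f_p)_-\,dv\ge c\,\mathbb E(t^{p+1};\,t\ge8)\sim\frac c2\,\mathbb E|\varsigma N|^{p+1},$$

with $c>0$ independent of $p$. So $\Lambda_p<0$ for large even $p$. ∎

We also need every crossing to carry positive occupation density. The classical second-moment method (see Geman and Horowitz, 1980) gives this with positive probability. We upgrade it to probability one by resampling a small part of the field.

**Lemma 9.** *Let $B$ be a small disc and let $\eta_k\downarrow0$. Almost surely on the event that $V$ takes both signs in $B$,*

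$$\limsup_{k\to\infty}\eta_k^{-1}\operatorname{Leb}\{s\in B:|V(s)|<\eta_k\}>0. \tag{12}$$

*Proof.* Let $Z$ and $\mathbf U'$ be as in Lemma 7, and condition on $\mathbf U'$. Let $\zeta(s)$ be the value of $Z(s)$ that makes $V(s)=0$. Then $V$ has the sign of $Z-\zeta$, and $|V|\lesssim|Z-\zeta|$. After rescaling $\eta_k$, it suffices to treat $V=Z-\zeta$. By (C1) and Kolmogorov's criterion, $Z$ and $\zeta$ are almost surely Hölder continuous on $\bar B$.

Let $\mathcal A\subset C(\bar B)$ be the Borel set of Hölder functions $z$ for which $z-\zeta$ takes both signs but violates (12). By (F2), $\mathcal A$ is null if

$$\limsup_{\theta\downarrow0}\Pr(z\cos\theta+Z\sin\theta\in\mathcal A)<1\quad\text{for every }z\in\mathcal A. \tag{13}$$

Fix $z\in\mathcal A$ and put $h=(z\cos\theta-\zeta)/\sin\theta$. In suitable orthonormal coordinates $(x,y)$, there is a rectangle $[0,l_1]\times[0,l_2]\subset B$ such that, for all small $\theta$, $h>1$ on the side $x=0$ and $h<-1$ on the side $x=l_1$. Fix such a $\theta$.

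Draw $y$, $u$ and $v$ independently and uniformly from $[0,l_2]$, $[-1,1]$ and $[0,\beta]$. Let $x(y,u)$ be the first $x\ge0$ with $h(x,y)=u$, and let $\mu$ be the law of

$$s=(x(y,u)+v,\;y).$$

For small $\beta$, the measure $\mu$ is supported in $B$ and has a bounded density. By Hölder continuity, $|h(s)-u|\le\omega:=C_\theta\beta^\alpha$ for some $\alpha>0$. For an independent copy $s'$, consider

$$\mathcal E=\mathbb E\,\frac1{\|s-s'\|+|h(s)-h(s')|}.$$

On $\{|u-u'|>4\omega\}$, the integrand is at most $2/(|y-y'|+|u-u'|)$. The expectation of this bound is finite and depends only on $l_2$.

The complementary event has probability at most $4\omega$. Given $u$, $u'$ and $s'$, the probability that $\|s-s'\|\le r$ is at most $(2r/l_2)\min(1,2r/\beta)$. This event therefore contributes $O\{\omega\log(1/\beta)\}$, which tends to zero with $\beta$. We can thus choose $\beta$ so that $\omega\le1$ and $\mathcal E\le c_1$, where $c_1$ does not depend on $\theta$.

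Put $N_k=\eta_k^{-1}\mu\{s:|h(s)+Z(s)|<\eta_k\}$. Since $|h|\le2$ on the support of $\mu$, we have $\mathbb EN_k\ge2\varphi(3)$ for large $k$, where $\varphi$ is the standard normal density. By (C1),

$$\varphi_{s,t}(a,b)\lesssim\frac1{\sigma(r)}\exp\left\{-\frac{c(a-b)^2}{\sigma(r)^2}\right\}\lesssim\frac1{r+|a-b|}.$$

Because $\mu$ has a bounded density, dominated convergence gives $\lim_k\mathbb EN_k^2\lesssim\mathcal E\le c_1$. By the Paley–Zygmund inequality, $\Pr\{N_k\ge\varphi(3)\}\ge c_2$ for large $k$, with $c_2>0$ independent of $\theta$. Hence $\Pr(\limsup_kN_k>0)\ge c_2$.

On this last event, the function $z\cos\theta+Z\sin\theta-\zeta=(h+Z)\sin\theta$ satisfies (12), again because $\mu$ has a bounded density. This proves (13). ∎

**Completion of the proof.** For each rational disc $B'$, choose a continuous function $w_{B'}\ge0$ that is positive exactly on $B'$. Define

$$S_{p,\epsilon}(f,B')=\sigma(\epsilon)^{-p-1}\int w_{B'}\big\{(\Delta_\epsilon f)^p-2^{-pH}(\Delta_{2\epsilon}f)^p\big\}\,ds.$$

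The terms of order $\epsilon^{pH}$ in Lemma 6 cancel in this contrast. Using a partition of unity subordinate to small discs, we obtain $S_{p,\epsilon}(Y_1,B')\to0$ in probability. This holds given $\Theta_1$, and hence unconditionally. Choose one nonrandom sequence $\epsilon_k\downarrow0$ along which the convergence is almost sure for all even $p$ and all $B'$. Set

$$\mathcal G_B=\{f\in C(B):\ S_{p,\epsilon_k}(f,B')\to0\text{ for all even }p\text{ and all rational }B'\text{ with }\bar B'\subset B\}.$$

Then $Y_1|_B\in\mathcal G_B$ almost surely.

Condition again on $\Theta_1,\Theta_2$. For small $B'$, apply Lemma 6 with $I=w_{B'}1_{V>0}$ and with $I=w_{B'}1_{V\le0}$, and add Lemma 7. Since $\sigma(2\epsilon)/\sigma(\epsilon)\to2^H$,

$$S_{p,\epsilon}(M,B')\to(1-2^H)L_p(w_{B'})\quad\text{in probability}. \tag{14}$$

Choose $\eta_k\downarrow0$ along which (9) converges almost surely for all even $p$ and all these $w_{B'}$.

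Almost surely, $V$ is nonzero at every rational point. If $V$ takes both signs in $B$, connectedness then gives a point $s_0\in B$ in the closures of both $\{V>0\}$ and $\{V<0\}$. By Lemma 8 and continuity, there are an even $p$ and a small disc $B'\ni s_0$, with $\bar B'\subset B$, on which $\Lambda_p(a_1,a_2)$ has constant sign and is bounded away from zero.

Apply Lemma 9 to a rational disc containing $s_0$ whose closure lies in $B'$. This shows that $L_p(w_{B'})\ne0$. There are only countably many choices of $p$ and of the discs, so (14) implies that $M|_B\notin\mathcal G_B$ almost surely on this event. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

We first note two facts on measurability. For an upper semicontinuous function, $X(s)$ is the infimum of $\sup_BX$ over rational discs $B\ni s$, so a daily field is jointly measurable. Also, $\inf_BX$ is the infimum of $\sup_{B'}X$ over rational discs $B'\subset B$. Hence the event that $X$ is finite and continuous on $B$ is measurable. We write $P_B$ for the restriction of the model to $C(B)$.

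*Proof of Theorem 2.* We begin with two days, $X$ and $X'$.

**Step 1: choice of $E$.** By the Lebesgue decomposition, each rational disc $B$ has a Borel set $E_B\subset\mathcal G_B$ with the following properties. It satisfies $P_B(E_B)=1$, and on $E_B$ the measures $\Pr(X|_B\in\cdot)$ and $\Pr(X'|_B\in\cdot)$ are absolutely continuous with respect to $P_B$. Put

$$E=\{f\in C(\mathcal S):f|_B\in E_B\text{ for every rational }B\},\qquad U(f)=\bigcup\{B:f|_B\in E_B\}.$$

Then $P(E)=1$. The open set $U(X)$ is the region where $X$ locally resembles the model. It is determined by $X$ alone.

We work on the event $\{M\in E,\ M>x_0\text{ on }\mathcal S\}$. Since $M$ is continuous, the disjoint sets

$$O=\{X'<M\},\qquad O'=\{X<M\}$$

are open. By upper semicontinuity, $X=M$ on $\bar O$ and $X'=M$ on $\bar O'$, where closures are taken in $\mathcal S$. Because $M\in E$,

$$O\subset U(X),\qquad O'\subset U(X'). \tag{15}$$

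Independence and the absence of atoms exclude ties at rational points, so $\bar O\cup\bar O'=\mathcal S$ almost surely. Suppose that both $O$ and $O'$ are nonempty. Then $\Gamma=\bar O\cap\bar O'$ is nonempty, by connectedness. We show that this has probability zero.

**Step 2: the two days cannot both resemble the model at a point of $\Gamma$.** Fix rational discs $B\subset B_1\cap B_2$. On the event $\{X|_{B_1}\in E_{B_1}\}$, the law of $X|_B$ is absolutely continuous with respect to $P_B$. The same holds for $X'|_B$ on $\{X'|_{B_2}\in E_{B_2}\}$. By independence, on the intersection of these events the joint law is absolutely continuous with respect to $P_B\otimes P_B$.

If $B$ meets $\Gamma$, then $X-X'$ takes both signs in $B$, while $M|_B\in\mathcal G_B$. By Proposition 1, this has probability zero on the intersection. A countable union over the discs gives, almost surely,

$$\Gamma\cap U(X)\cap U(X')=\emptyset. \tag{16}$$

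**Step 3: one day determines the location of a tie.** If $\Gamma$ misses $U(X)$, take any rational disc $B$ that meets $\Gamma$. Otherwise, take a rational disc $B\subset U(X)$ that meets $\Gamma$; then $\Gamma\cap B$ misses $U(X')$, by (16). After exchanging the two days if necessary, we have

$$\Gamma\cap B\ne\emptyset,\qquad \Gamma\cap B\cap U(X)=\emptyset.$$

Choose rational points $q\in B\cap O$ and $q'\in B\cap O'$. The segment $[q,q']$ starts in $U(X)$, by (15). It meets $\Gamma$, so it leaves $U(X)$. Let $\tau$ be its first point outside $U(X)$.

The connected set $[q,\tau)$ misses $\Gamma$, and therefore lies in $\bar O$. Hence $\tau\in\bar O$ and $X(\tau)=M(\tau)$. By (15), $\tau\notin O$, so $X'(\tau)=M(\tau)$ as well. Thus

$$X'(\tau)=X(\tau)>x_0. \tag{17}$$

For fixed $q$ and $q'$, the pair $(\tau,X(\tau))$ is a measurable function of $X$ alone. Conditionally on $X$, the event (17) requires $X'$ to take a prescribed value above $x_0$ at a prescribed location. This has probability zero. There are countably many pairs $(q,q')$, so almost surely one of $O$ and $O'$ is empty.

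**Step 4: general $n$.** Apply Steps 1–3 to $X=X_i$ and $X'=\max_{j\ne i}X_j$ for each $i$, and intersect the $n$ resulting sets $E$. On $\{M\in E,\ M>x_0\text{ on }\mathcal S\}$, almost surely a single day $i$ attains the maximum at a fixed rational point. For this $i$ the set $O$ is nonempty, so $O'$ is empty. Hence $M=X_i$ and $K=1$, which proves (4).

If $x_0=-\infty$, then $\Pr(M\in E)\le\Pr(K=1)$, and (5) follows. ∎

*Proof of Corollary 3.* Remove a $P$-null set from $E$ so that the daily law restricted to $E$ is absolutely continuous with respect to $P$. Let $q=\Pr(X_1\in E)$.

On $\{M\in E\}$, Theorem 2 gives $M=X_i$ for some $i$. No other day can belong to $E$, since the difference of two such days almost surely takes both signs. Therefore

$$\Pr(M\in E)\le nq(1-q)^{n-1}\le(1-1/n)^{n-1}.$$

For equality, let each day have law $P$ with probability $1/n$, and be identically $-\infty$ otherwise. The margins of $P$ are atomless because $\partial G_\Theta/\partial z_1>0$. Moreover, $\mathcal L(M)\ge(1-1/n)^{n-1}P$. ∎

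### A.4 Proof of Theorem 4

Suppose that (6) fails. Then the divergence is at most some $c<\infty$ along a sequence $D_k\to\infty$, with block lengths $n_k$, daily laws $F_k$, and copulas taken from $P^{(k)}\in\mathcal P$.

At each site, apply the nondecreasing quantile transformation that sends the model margin to the corresponding margin of $P^{(k)}$. This commutes with maxima and does not increase the divergence. We may thus assume that the model is the law of $P^{(k)}$ at the first $D_k$ sites. By padding with $-\infty$, regard $F_k$ as a law on the compact space $[-\infty,\infty]^{\mathbb N}$.

Pass to a subsequence along which $P^{(k)}$ converges to some $P\in\mathcal P$. Along a further subsequence, $F_k^{n_k}$ converges weakly to a law $F^n$ with $n\ge2$ finite. There are two cases.

- If $n_k$ has a constant subsequence, take a weak limit of $F_k$ and use continuity of the maximum.
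- If $n_k\to\infty$, let $F$ be a weak limit of $F_k^{\lfloor n_k/2\rfloor}$ and take $n=2$. Discarding one day changes the maxima at the first $D$ sites with probability at most $D/n_k$, so odd block lengths cause no difficulty.

By (F4), the divergence between $F^n$ and $P$ at the first $D$ sites is at most $c$ for every $D$. The same bound holds on the whole sequence space, which gives absolute continuity there.

Let $X_1,\dots,X_n$ be iid with law $F$. The sequence $\{\max_iX_i(s_j)\}_{j\ge1}$ is then almost surely the restriction of a continuous field $M$ with $\mathcal L(M)\ll P$. Define the upper semicontinuous envelopes

$$\bar X_i(s)=\lim_{r\downarrow0}\ \sup\{X_i(s_j):\|s_j-s\|<r\}.$$

These are iid daily fields, and $\max_i\bar X_i=M$ by continuity of $M$. An atom of $\bar X_1(s)$ would also be an atom of $M(s)$, which is impossible because $\mathcal L(M)\ll P$. Theorem 2 therefore applies to the envelopes, and it gives $K=1$ almost surely.

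Suppose that the support of $(\bar X_1(s_1),\bar X_1(s_2))$ contained two points that are incomparable in the componentwise order. With positive probability, day 1 would be near the first point and all other days near the second. This would give $K\ge2$. The support is therefore totally ordered, and since $K=1$, it contains $(M(s_1),M(s_2))$ almost surely.

The marginal distribution functions of $P$ map this support to a totally ordered subset of $[0,1]^2$. Such a set meets each line $u+v=\text{constant}$ at most once, so it has Lebesgue measure zero. The copula of $P$ at $(s_1,s_2)$ is absolutely continuous, so $P$ gives the support probability zero. This contradicts $\mathcal L(M)\ll P$. ∎

### A.5 Proof of Proposition 5

The law $F^*$ is that of the maximum of a Poisson$(n)$ number of independent draws from $F$. In both the fixed-size sample and the Poisson sample, retain the draws that attain the maximum at some site, and list them in random order. The maximum is a function of this list.

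For a possible list $(x_1,\dots,x_k)$, let $q$ be the probability that a new draw is strictly below $\max_ix_i$ in every coordinate. With respect to $F^{\otimes k}$, the list has densities

$$\binom nkq^{n-k}\qquad\text{and}\qquad\sum_{j\ge k}\frac{e^{-n}n^j}{j!}\binom jkq^{j-k}=\frac{n^k}{k!}e^{-n(1-q)}$$

in the two samples. For $k\le n$, their ratio is

$$\frac1{\pi_n}\,\frac{(nq)^{n-k}e^{-nq}}{(n-k)!}\le\frac{\pi_{n-k}}{\pi_n}.$$

Taking the expected logarithm and applying (F4) gives the first inequality.

For the second, $\sqrt j\,\pi_j$ increases in $j\ge1$, because the ratio of successive terms is $(1+1/j)^{j+1/2}/e>1$. Hence $\pi_n\ge e^{-1}n^{-1/2}$, while $\pi_{n-k}\le1$. ∎
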